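# Least Squares Ensembles Nearly Solve the Ridge Normal Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average of ordinary least squares fits on random subsets of the features behaves like a regularized estimator. For isotropic Gaussian data, LeJeune, Javadi, and Baraniuk proved that the best such ensemble has the same limiting risk as the best ridge regression predictor. We give a short elementary proof. Removing one feature from each fit shows that the average satisfies the ridge normal equations, up to an error controlled by the moments of one chi-square variable. The theorem then reduces to the fact that a concave function lies below its tangents. The proof needs no formula for the interaction of two members, no limit theorem for random matrices, and no free probability.

## 1 INTRODUCTION

*Ensemble methods* such as bagging (Breiman, 1996) and random forests (Breiman, 2001) average predictors that have each seen part of the data. The basic linear example fits ordinary least squares to many random submatrices of a data matrix $X\in\mathbb R^{n\times p}$ and averages the coefficients. LeJeune, Javadi, and Baraniuk (2020), henceforth LJB, found that subsampling the features can replace a penalty entirely. Their main result is the following.

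**Theorem 3.6 (informal statement).** *With isotropic Gaussian features and coefficients, tuning the fraction of features in a large least squares ensemble gives the same limiting risk as tuning the penalty in ridge regression.*

LJB compute the bias and variance contributed by each pair of members and minimize the resulting expression. They then match the minimum with the random matrix formula of Dobriban and Wager (2018). Ando and Komaki (2023) extend the pairwise calculation to other designs using random matrix theory.

Later work explains the match by showing that the averaged estimator is itself close to a ridge estimator. LeJeune et al. (2024) and Patil and LeJeune (2024) develop this equivalence for asymptotically free sketches, and the latter deduce that tuning the sketch size attains the optimal ridge risk. These results are much more general, and they rest on deterministic equivalents and free probability. For determinantal sampling, which depends on the data, the equivalence is an exact identity (Mutný et al., 2020).

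We take from these works the plan of comparing the estimators, and we make the comparison by substituting the ensemble into the ridge normal equations. The tool is the partial regression formula of Frisch and Waugh (1933) and Lovell (1963). Removing one vector and replacing a quadratic form by its mean is a standard device in random matrix theory. The closest use we know is by Dereziński et al. (2020), who approximate the expected projection of an i.i.d. sketch. In our setting the quadratic form is exactly chi-square, so its mean is known in advance and there is no fixed-point equation to solve.

**Contributions.** **[C1]** We prove directly that the average over all feature subsets of a given size is within mean squared distance $O(1/p)$ of a ridge estimator with an explicit penalty (Lemma 3.2). **[C2]** We deduce the theorem of LJB, including the existence of all its limits, for every aspect ratio and noise level and for noise with only two moments (Theorem 3.6). **[C3]** We obtain the closed-form risks as consequences (Corollary 3.7). In the original proof they are inputs.

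## 2 ENSEMBLES OF LEAST SQUARES FITS

We observe $X$ and
$$y=X\beta+\sigma z,\qquad \sigma\ge0.$$
The matrix $X$ has i.i.d. $\mathcal N(0,1)$ entries and columns $x_1,\dots,x_p$. The coefficients are $\beta\sim\mathcal N(0,I_p/p)$. The noise $z$ consists of the first $n$ terms of an i.i.d. sequence with mean zero and variance one. These three objects are independent. Limits are taken as $p\to\infty$ with $n=n(p)$ and $p/n\to\gamma\in(0,\infty)$.

For features $S\subseteq[p]$ and examples $T\subseteq[n]$, let $G_{S,T}$ be the $p\times n$ matrix with $S\times T$ block $(X_{T,S})^\dagger$ and zeros elsewhere. The least squares fit is $b_{S,T}=G_{S,T}\,y$. We omit $T$ when $T=[n]$. The *ensemble* with $k$ members and the *complete ensemble* on $s$ features are
$$\widehat\beta^{\rm ens}=\frac1k\sum_{i=1}^k b_{S_i,T_i},\qquad \bar b_s=\binom ps^{-1}\sum_{|S|=s}b_S .$$
The second is the complete subset regression of Elliott et al. (2013).

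For $\lambda>0$, define the *ridge estimator* and its bias matrix by
$$\widehat\beta_\lambda=(X^\top X+\lambda I)^{-1}X^\top y,\qquad H_\lambda=\lambda(X^\top X+\lambda I)^{-1}.$$
Both extend to $\lambda=0$ by continuity, and $0\preceq H_\lambda\preceq I$.

## 3 ENSEMBLE RISK

Since the features are isotropic, the *risk* of an estimate $b$ is $R(b)=\|\beta-b\|^2$. Fix $\alpha\in[0,1]$ with $\alpha<1/\gamma$.

**Assumption 3.1 (subsampling).** The subsets are independent of $(X,\beta,z)$ and satisfy $|S_i|<|T_i|-1$. For all $i\ne j$,
$$|S_i|/p\to\alpha,\qquad |T_i|/n\to1,\qquad |S_i\cap S_j|/p\to\alpha^2\ \text{ in probability}.$$

If the sizes $|S_i|$ and $|T_i|$ are random and their ratios converge almost surely, we condition on them, as LJB do. The second limit is their hypothesis $\eta=1$. The third is implicit in their proof (see Section 4.2). Both of their schemes, uniform sampling and coin flipping, satisfy the assumption. Following LJB, define the *large-ensemble risk*
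$$R^{\rm ens}_\alpha=\lim_{k\to\infty}\ \lim_{p\to\infty}\mathbb E\big[R(\widehat\beta^{\rm ens})\mid\beta\big],$$
where the inner limit is almost sure.

Put $\alpha_{\max}=\min\{1,1/\gamma\}$ and $s=\lfloor\alpha p\rfloor$. The first lemma is the main step. All proofs are in the Appendix.

**Lemma 3.2 (normal equations).** *If $0<\alpha<\alpha_{\max}$, then*
$$\mathbb E\big\|\bar b_s-\widehat\beta_{\lambda_s}\big\|^2=O(1/p),\qquad\text{where}\quad \lambda_s=\frac{(n-s+1)(p-s+1)}{s}.$$

The normalized penalty $\lambda_s/p$ converges to
$$L(\alpha)=\frac{(1-\alpha)(1-\alpha\gamma)}{\alpha\gamma}.$$
Since $L'(\alpha)=1-1/(\alpha^2\gamma)$, the map $L$ is a decreasing bijection from $(0,\alpha_{\max}]$ onto $[0,\infty)$. Thus every positive penalty corresponds to a feature fraction.

To describe the risk along the ridge path, let $\mu_1,\dots,\mu_p$ be the eigenvalues of $X^\top X/p$. Define the *shrinkage*
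$$M_p(\ell)=\frac1p\operatorname{tr}H_{p\ell}=\frac1p\sum_{i=1}^p\frac{\ell}{\mu_i+\ell}.$$
This function is concave and nondecreasing, with values in $[0,1]$. We have $\beta-\widehat\beta_\lambda=H_\lambda\beta-\sigma(X^\top X+\lambda I)^{-1}X^\top z$, so for $\ell>0$,
$$\mathbb E\big[\langle\beta,\beta-\widehat\beta_{p\ell}\rangle\mid X\big]=M_p(\ell),\tag{1}$$
$$\mathbb E\big[R(\widehat\beta_{p\ell})\mid X\big]=\frac1p\sum_{i=1}^p\frac{\ell^2+\sigma^2\mu_i}{(\mu_i+\ell)^2}=M_p(\ell)+(\sigma^2-\ell)M_p'(\ell).\tag{2}$$
The right side of (2) is the tangent to $M_p$ at $\ell$, evaluated at $\sigma^2$.

For the ensemble, the counterpart of (1) is immediate. Each fit is unbiased on its own features and zero on the others, so the ensemble shrinks $\beta$ by the fraction $1-\alpha$. Lemma 3.2 therefore identifies the limit of $M_p$. Define $m$ on $[0,\infty)$ by
$$m(L(\alpha))=1-\alpha .$$
It is continuous and increasing, and it is differentiable on $(0,\infty)$.

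**Lemma 3.3 (shrinkage).** *For every $\ell\ge0$, we have $M_p(\ell)\to m(\ell)$ in expectation and almost surely. In particular, $m$ is concave. If $0<\alpha<\alpha_{\max}$ and $\ell=L(\alpha)$, then*
$$\mathbb E R(\bar b_s)\to m(\ell)+(\sigma^2-\ell)m'(\ell).$$

The next two lemmas put these facts in the form that LJB state. One passes from the complete ensemble to finite ensembles. The other removes the expectation in (2).

**Lemma 3.4 (finite ensembles).** *Under Assumption 3.1, for every fixed $k$, almost surely*
$$\mathbb E\big[R(\widehat\beta^{\rm ens})\mid\beta\big]=\frac{k-1}{k}\,\mathbb ER(\bar b_s)+\frac1k\cdot\frac{1-\alpha+\sigma^2\alpha\gamma}{1-\alpha\gamma}+o(1).$$

**Lemma 3.5 (realized risk).** *Almost surely, $\inf_{\lambda\ge0}R(\widehat\beta_\lambda)-M_p(\sigma^2)\to0$.*

Among the tangents to a concave function, the lowest at $\sigma^2$ is the one drawn at $\sigma^2$. This solves both tuning problems.

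**Theorem 3.6 (LJB, Theorem 3.6).** *Under Assumption 3.1, the limits defining $R_\alpha^{\rm ens}$ exist, and almost surely*
$$\inf_{\alpha<1/\gamma}R^{\rm ens}_\alpha=\lim_{p\to\infty}\Big(\inf_{\lambda\ge0}R(\widehat\beta_\lambda)\Big)=\lim_{p\to\infty}\Big(\inf_{\lambda\ge0}\mathbb E\big[R(\widehat\beta_\lambda)\mid X\big]\Big)=m(\sigma^2).$$

Writing out the tangent recovers the explicit formulas of LJB.

**Corollary 3.7.** *Under Assumption 3.1,*
$$R_\alpha^{\rm ens}=\frac{(1-\alpha)^2+\sigma^2\alpha^2\gamma}{1-\alpha^2\gamma}.$$
*If $\sigma>0$, the minimum is attained at $\alpha_*=L^{-1}(\sigma^2)$ and equals $1-\alpha_*$.*

## 4 DISCUSSION

### 4.1 Comparison with Earlier Proofs

The original proof uses two lemmas on expectations of pseudoinverses, the mean of a generalized inverse Wishart matrix, pairwise bias and variance calculations, and an analysis of the roots of a quadratic. It also imports the limiting ridge risk, which rests on the Marchenko–Pastur law.

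Here Lemma 3.2 supplies both sides of the comparison. It gives the ensemble the optimality of ridge regression, and it gives ridge regression the known shrinkage $1-\alpha$ of the ensemble. The function $m(\ell)/\ell$ is a rescaled Marchenko–Pastur Stieltjes transform, which we have thus derived along the way. Unlike the sketching approach, the argument needs no control of the smallest singular value of any matrix.

The result of Dobriban and Wager (2018) concerns the risk conditional on $X$, whereas LJB write their theorem with the realized risk. Theorem 3.6 covers both readings. Lemma 3.5 is needed only for the realized risk.

### 4.2 The Overlap Condition

LJB assume independent subsets with equal inclusion probabilities. When passing to the limit, they also use $|S_i\cap S_j|/p\to\alpha^2$. We list this condition because it does not follow from the others and cannot simply be dropped.

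For example, take $T_i=[n]$ and let the $S_i$ be independent, uniformly placed cyclic intervals. For $0<\alpha<\alpha_{\max}$, the limiting overlap fraction $a$ has mean $\alpha^2$ but is not constant. The pairwise term of LJB is $(1-2\alpha+a+\sigma^2\gamma a)/(1-\gamma a)$, which is strictly convex in $a$. By Jensen's inequality, this ensemble has strictly larger risk than in Corollary 3.7. Our proofs do not use this remark.

## 5 FUTURE DIRECTIONS

### 5.1 Smaller Example Subsets

The main theorem of LJB assumes $|T_i|/n\to1$. Their Theorem 3.5 also gives a risk formula when $|T_i|/n\to\eta<1$ (see also Ando and Komaki, 2023), and we have not reproved that case. Removing one example from each fit may lead to a similar proof.

### 5.2 Correlated Features

With a general covariance, the residual variance of a feature depends on which other features were selected. The calculation in Appendix B then suggests a separate penalty for each coordinate. It would be useful to know when these variances concentrate well enough for the argument to go through.

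---

## A USEFUL FACTS

We use three textbook facts.

- **(F1)** If differentiable concave functions $f_p$ on $(0,\infty)$ converge pointwise to a differentiable $f$, then $f_p'\to f'$ uniformly on compact sets (Rockafellar, 1970, Theorem 25.7).
- **(F2)** If a function of $n$ independent variables changes by at most $h$ when one variable is replaced, then it deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2\epsilon^2/(nh^2)}$ (McDiarmid, 1989).
- **(F3)** Let $g\sim\mathcal N(0,I_p/p)$ be independent of a symmetric matrix $Q$ whose operator norm is bounded by a constant. Diagonalizing $Q$ shows that $g^\top Qg-\operatorname{tr}Q/p$ has fourth moment $O(p^{-2})$. By Borel–Cantelli, it tends to zero almost surely.

We also need the classical description of a single fit. Write $\beta_S$ for $\beta$ with the coordinates outside $S$ set to zero.

**Lemma A.1 (Frisch–Waugh–Lovell).** *Let $j\in S$ and $|S|<|T|-1$. Using only the rows in $T$, let $u$ be the component of $x_j$ orthogonal to the other columns in $S$, and extend $u$ by zeros. Put $D=\|u\|^2$. Then row $j$ of $G_{S,T}$ is $u^\top/D$, and $D\sim\chi^2_{|T|-|S|+1}$.*

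*Proof.* Almost surely $X_{T,S}$ has full column rank. Row $j$ of its pseudoinverse is then the unique vector in the column span having inner product one with column $j$ and zero with the others. The vector $u/D$ has these properties. Given the other columns, $u$ is a standard Gaussian vector in a subspace of dimension $|T|-|S|+1$. ∎

Since $\mathbb E[1/\chi_d^2]=1/(d-2)$, summing over rows gives
$$V_{S,T}:=\mathbb E\|G_{S,T}\|_F^2=\frac{|S|}{|T|-|S|-1}.$$
Also,
$$b_{S,T}=\beta_S+G_{S,T}\,\varepsilon_S,\qquad \varepsilon_S=X\beta_{S^c}+\sigma z.\tag{3}$$
Given $\beta$ and the columns in $S$, the vector $\varepsilon_S$ has mean zero and covariance $(\sigma^2+\|\beta_{S^c}\|^2)I$. Hence
$$\mathbb E[b_{S,T}\mid\beta]=\beta_S,\qquad \mathbb E[R(b_{S,T})\mid\beta]=\|\beta_{S^c}\|^2+(\sigma^2+\|\beta_{S^c}\|^2)V_{S,T}.\tag{4}$$

## B PROOF OF LEMMA 3.2 (NORMAL EQUATIONS)

Write $\lambda=\lambda_s$ and $d=n-s+1$. Both are of order $p$. Let $r_S=y-Xb_S$ be the residual of a fit, and let $\bar r_s=y-X\bar b_s$ be its average.

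For $|S|=s$ and $j\in S$, take $u$ and $D\sim\chi_d^2$ from Lemma A.1, and put $c=[b_S]_j=u^\top y/D$. Adding feature $j$ to $S\setminus j$ enlarges the column span by the orthogonal direction $u$, so
$$x_j^\top r_{S\setminus j}=Dc,\qquad r_{S\setminus j}-r_S=cu.\tag{5}$$

Now average $x_j^\top r_A$ over all sets $A$ of size $s-1$. Sets containing $j$ contribute zero. The others form a fraction $(p-s+1)/p$ of the total and are exactly the sets $S\setminus j$. Writing $\operatorname{avg}_{S\ni j}$ for the average over sets of size $s$ containing $j$, we get
$$[X^\top\bar r_{s-1}]_j=\frac{p-s+1}{p}\operatorname{avg}_{S\ni j}(Dc),\qquad [\bar b_s]_j=\frac sp\operatorname{avg}_{S\ni j}(c).$$
By the choice of $\lambda$, the vector $\delta=X^\top\bar r_{s-1}-\lambda\bar b_s$ therefore has coordinates
$$\delta_j=\frac{p-s+1}{p}\operatorname{avg}_{S\ni j}\big((D-d)\,c\big).\tag{6}$$

By (3), $\mathbb E[c^2\mid D]=1/p+\tau^2/D$, where $\tau^2=\sigma^2+1-s/p$. Also $\mathbb E(D-d)^2=2d$ and $\mathbb E[(D-d)^2/D]=2d/(d-2)$. Apply Jensen's inequality to (6), and to the second identity in (5) averaged over all pairs $(S,j)$. This gives
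$$\mathbb E\delta_j^2\le\frac{2d}{p}+\frac{2d\tau^2}{d-2}=O(1),\qquad \mathbb E\|\bar r_{s-1}-\bar r_s\|^2\le\mathbb E[Dc^2]=\frac dp+\tau^2=O(1).$$

Finally, substitute $\bar b_s$ into the ridge normal equations:
$$(X^\top X+\lambda I)(\widehat\beta_\lambda-\bar b_s)=X^\top\bar r_s-\lambda\bar b_s=\delta-X^\top(\bar r_{s-1}-\bar r_s).$$
For every $X$, the operator norms of $(X^\top X+\lambda I)^{-1}$ and $(X^\top X+\lambda I)^{-1}X^\top$ are at most $1/\lambda$ and $1/(2\sqrt\lambda)$, respectively. Thus
$$\mathbb E\|\widehat\beta_\lambda-\bar b_s\|^2\le\frac{2\,\mathbb E\|\delta\|^2}{\lambda^2}+\frac{\mathbb E\|\bar r_{s-1}-\bar r_s\|^2}{2\lambda}=O(1/p).\qquad∎$$

## C PROOF OF LEMMA 3.3 (SHRINKAGE)

Fix $\ell=L(\alpha)>0$ and put $\ell_p=\lambda_s/p$, so that $\ell_p\to\ell$. By (1), Lemma 3.2 with Cauchy–Schwarz, and (4),
$$\mathbb EM_p(\ell_p)=\mathbb E\langle\beta,\beta-\bar b_s\rangle+o(1)=1-s/p+o(1)\to m(\ell).$$
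Since $0\le M_p'(t)\le1/t$ for all $t>0$, it follows that $\mathbb EM_p(\ell)\to m(\ell)$. The same bound permits differentiation under the expectation. As $\ell>0$ was arbitrary, (F1) gives $\mathbb EM_p'(\ell_p)\to m'(\ell)$. By (2),
$$\mathbb ER(\widehat\beta_{\lambda_s})\to m(\ell)+(\sigma^2-\ell)m'(\ell),$$
and by Lemma 3.2, $\mathbb ER(\bar b_s)$ has the same limit.

Deleting a row of $X$ increases $H_{p\ell}$ by a positive semidefinite matrix whose rank and norm are at most one. Replacing a row therefore changes $M_p(\ell)$ by at most $1/p$. Almost sure convergence follows from (F2) and Borel–Cantelli.

At $\ell=0$, the matrix $H_0$ projects onto the null space of $X$. So almost surely $M_p(0)=1-\min\{n,p\}/p\to m(0)$. ∎

## D PROOF OF LEMMA 3.4 (FINITE ENSEMBLES)

We first show that a small change in the subsets makes a small change in the fit. For fixed $A\subseteq S$, equation (3) gives
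$$b_{S,T}-b_A=\beta_{S\setminus A}-G_AX\beta_{S\setminus A}+(G_{S,T}-G_A)\varepsilon_S .$$
The three terms are orthogonal in mean square. The first two have disjoint supports, and the third has mean zero given $\beta$ and the columns in $S$.

For $j\in A$, the $j$th rows of $G_{S,T}$ and $G_A$ have the same inner products with the columns in $A$. The row of $G_A$ lies in the span of these columns, so it is the projection of the other row onto that span. Hence $\mathbb E\|G_{S,T}-G_A\|_F^2=V_{S,T}-V_A$, as in the Gauss–Markov theorem. We obtain
$$\mathbb E\|b_{S,T}-b_A\|^2\le\frac{|S\setminus A|}{p}(1+V_A)+(1+\sigma^2)(V_{S,T}-V_A).\tag{7}$$

Now fix $i\ne j$, and draw fresh independent uniform sets $U,U'$ of size $s$. Their overlap is hypergeometric, so $|U\cap U'|/p\to\alpha^2$ in probability. Each of the pairs $(U,U')$ and $(S_i,S_j)$ splits $[p]$ into four cells, and corresponding cells differ in size by $o_P(p)$. Matching as many elements of corresponding cells as possible gives a permutation $\pi$, depending only on the subsets, with
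$$|S_i\,\triangle\,\pi U|+|S_j\,\triangle\,\pi U'|=o_P(p).$$

Apply (7) to $(S_i,T_i)$ and to $(\pi U,[n])$, each time with $A=S_i\cap\pi U$. The right sides are bounded and tend to zero in probability, because every $V$ involved tends to $\alpha\gamma/(1-\alpha\gamma)$. Thus $\mathbb E\|b_{S_i,T_i}-b_{\pi U}\|^2\to0$, and likewise for $j$ and $U'$. Second moments are bounded by (4), so
$$\mathbb E\langle\beta-b_{S_i,T_i},\,\beta-b_{S_j,T_j}\rangle=\mathbb E\langle\beta-b_{\pi U},\,\beta-b_{\pi U'}\rangle+o(1)=\mathbb ER(\bar b_s)+o(1).$$
In the last step we remove $\pi$, since the model is invariant under relabeling the features, and then average over $U$ and $U'$.

By (4), each of the $k$ terms with $i=j$ tends to $(1-\alpha+\sigma^2\alpha\gamma)/(1-\alpha\gamma)$. This proves the stated expansion for $\mathbb ER(\widehat\beta^{\rm ens})$.

Finally, $\mathbb E[R(\widehat\beta^{\rm ens})\mid\beta]$ is a constant plus $\beta^\top Q\beta$ for a deterministic $Q\succeq0$. Convexity of $R$ and (4) with $\sigma=0$ give $\|Q\|\le1+\max_iV_{S_i,T_i}=O(1)$. By (F3), conditioning on $\beta$ changes the expectation by $o(1)$ almost surely. ∎

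## E PROOF OF LEMMA 3.5 (REALIZED RISK)

Suppose first that $z$ is Gaussian, and put $\lambda_*=p\sigma^2$. Then $\widehat\beta_{\lambda_*}$ is the posterior mean of $\beta$. Given $(X,y)$, the error $\xi=\beta-\widehat\beta_{\lambda_*}$ has law $\mathcal N(0,H_{\lambda_*}/p)$. By (F3), $\|\xi\|^2-M_p(\sigma^2)\to0$ almost surely. In particular, $\|\xi\|\le2$ eventually.

It remains to show that no other penalty does better in the limit. With $w_\lambda=\widehat\beta_\lambda-\widehat\beta_{\lambda_*}$,
$$R(\widehat\beta_\lambda)=\|\xi\|^2-2\langle\xi,w_\lambda\rangle+\|w_\lambda\|^2.$$
Once $\|\xi\|\le2$, this is at least $\|\xi\|^2$ whenever $\|w_\lambda\|>4$. So it suffices to prove that $\sup\{\langle\xi,w_\lambda\rangle:\|w_\lambda\|\le4\}\to0$ almost surely.

In an eigenbasis of $X^\top X$, every coordinate of $w_\lambda$ is monotone in $\lambda$. Round the coordinates toward zero to multiples of $1/p$. This moves $w_\lambda$ by at most $p^{-1/2}$. Each rounded coordinate changes at most $8p$ times within $[-4,4]$, so there are at most $8p^2+1$ rounded vectors, all determined by $(X,y)$. Given $(X,y)$, the inner product of each with $\xi$ is a centered Gaussian of variance at most $16/p$. The probability that any of these exceeds $\epsilon$ is at most $(8p^2+1)e^{-p\epsilon^2/32}$. This is summable, which proves the Gaussian case.

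For general noise, draw an independent $g\sim\mathcal N(0,I_n)$ and put $\kappa=\|z\|/\|g\|$. By the strong law and (F3), $\kappa\to1$ almost surely. Choose an orthogonal matrix $O$, depending only on $(z,g)$, with $Oz=\kappa g$. Then $(OX,\beta,g)$ follows the Gaussian model and has the same $H_\lambda$ and $M_p$. Its ridge estimator $\widetilde\beta_\lambda$ satisfies
$$\beta-\widehat\beta_\lambda=\kappa(\beta-\widetilde\beta_\lambda)+(1-\kappa)H_\lambda\beta .$$
The last term has norm at most $|1-\kappa|\,\|\beta\|\to0$, uniformly in $\lambda$. The claim follows from the Gaussian case. ∎

## F PROOFS OF THEOREM 3.6 AND COROLLARY 3.7

Let $f$ be $M_p$ or $m$. Then
$$\inf_{\ell>0}\big\{f(\ell)+(\sigma^2-\ell)f'(\ell)\big\}=f(\sigma^2).\tag{8}$$
Indeed, every term is at least $f(\sigma^2)$ by concavity. If $\sigma>0$, equality holds at $\ell=\sigma^2$. If $\sigma=0$, the term is at most $f(\ell)$, which tends to $f(0)$ as $\ell\downarrow0$.

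For ridge regression, (2) and (8) give $\inf_\lambda\mathbb E[R(\widehat\beta_\lambda)\mid X]=M_p(\sigma^2)$. By Lemmas 3.3 and 3.5, both this quantity and $\inf_\lambda R(\widehat\beta_\lambda)$ converge almost surely to $m(\sigma^2)$.

For the ensemble, Lemmas 3.3 and 3.4 show that when $0<\alpha<\alpha_{\max}$, the limits defining $R_\alpha^{\rm ens}$ exist and
$$R_\alpha^{\rm ens}=m(\ell)+(\sigma^2-\ell)m'(\ell),\qquad\ell=L(\alpha).\tag{9}$$
As $\alpha$ varies, $\ell$ ranges over $(0,\infty)$. By (8), the infimum over these $\alpha$ is again $m(\sigma^2)$.

Substituting $m(\ell)=1-\alpha$ and $m'(\ell)=-1/L'(\alpha)=\alpha^2\gamma/(1-\alpha^2\gamma)$ in (9) gives the formula of Corollary 3.7. When $\sigma>0$, taking $\ell=\sigma^2$ gives the minimum value $1-\alpha_*$.

The remaining values are $\alpha=0$ and, if $\gamma<1$, $\alpha=1$. There $\bar b_s$ is a single fit, so (4) and Lemma 3.4 give the risks $1$ and $\sigma^2\gamma/(1-\gamma)$. These agree with the same formula, so by continuity they do not change the infimum. ∎
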